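\documentclass[12pt, leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{The small-ball method with the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small-ball method gives lower bounds on the quadratic empirical process that ignore the ambient dimension and tolerate heavy tails, but it loses constants. We show that the loss can be avoided. If an $N\times d$ matrix has iid entries with mean $0$ and variance $1$, and $\log d=o(N)$, then Gordon's lower bound holds with constant $1$ on every subset of the sphere, with a weighted Rademacher average in place of the gaussian width. The range of $d$ is optimal, even for random signs.

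For subexponential entries, for rows that are Lipschitz images of a gaussian vector, and (when $\log^5 d=o(N)$) for log-concave rows with a spectral gap, we identify the infimum itself: it is asymptotically the gaussian one on every set of width $O(\sqrt N)$, convex or not. The bounds survive the deletion of rows and give the exact level at which a majority vote over blocks succeeds.
\end{abstract}

\section{Introduction}
The subject of this article is the following question.

\begin{Question}\label{qu:main}
Let $X$ be a centred, isotropic random vector in $\R^d$, let $X_1,\dots,X_N$ be independent copies of $X$, and let $T\subset S^{d-1}$. What is the value, up to $o(1)$, of
\begin{equation}\label{eq:theta}
\theta_N(X,T)=\inf_{t\in T}\frac1N\sum_{i=1}^N\ip{X_i,t}^2,
\end{equation}
when $N$ is comparable to the complexity of $T$ but possibly far smaller than $d$?
\end{Question}

The benchmark is the standard gaussian vector $G$. Put
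$$
w(T)=\E\sup_{t\in T}\ip{G,t}\qquad{\rm and}\qquad \vartheta_N(T)=\E\,\theta_N(G,T).
$$

\begin{Theorem}\label{thm:Gordon}\cite{Gor88}
For every $T\subset S^{d-1}$ and $x>0$, with probability at least $1-\exp(-x^2/2)$,
$$
\theta_N(G,T)^{1/2}\geq 1-\frac{w(T)+1+x}{\sqrt N}.
$$
\end{Theorem}

The dimension does not appear in Theorem \ref{thm:Gordon}, and the constant in front of $w(T)$ is the right one. For other random vectors these two features have been obtained separately.

The first is the domain of the small-ball method \cite{KM15,Men15}. In the form given to it by Mendelson \cite{Men21}, it applies to general classes of heavy-tailed functions, and shows that \eqref{eq:theta} is close to $1$ once a Rademacher average is small enough. It gives no sharp information when that average is, say, $1/2$.

The second is the domain of universality theorems. For $T=S^{d-1}$ the gaussian value is attained by iid entries with finite variance \cite{Tik15} and by log-concave rows \cite{CT18}. The closest result for general sets is due to Oymak and Tropp \cite{OT18}. For independent, symmetric entries with enough moments they obtain the gaussian lower bound, and a matching upper bound for convex sets. Their errors are measured against the ambient dimension, so the set has to be large relative to $d$. The results in \cite{ASH19,BLM15,MS22} concern the regime in which $d$ is proportional to $N$. There are sharp statements on particular procedures for sparse signals (see, e.g., \cite{CR13,MP26}), but we know of none for general sets when $d$ is, for instance, $N^{10}$.

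An answer to Question \ref{qu:main} has to deal with three issues.
\begin{description}
\item{$\bullet$} When $d\gg N$, the set $T$ cannot be replaced by a net of cardinality $\exp(O(N))$. A subset of tiny diameter may have width of order $\sqrt N$, and then it changes \eqref{eq:theta} by a constant. The oscillation around a net has to be computed, not just bounded.
\item{$\bullet$} With heavy tails the gaussian width is the wrong parameter, even up to constants \cite{FXZT26,LM17,Zha26}. One has to find the average for which the constant is $1$.
\item{$\bullet$} The analysis of tournament procedures calls for bounds that hold on most blocks of the sample. The sharp form of the problem posed in \cite{Men21} is the following.
\end{description}

\begin{Question}\label{qu:blocks}
Split the sample into $n$ blocks of equal size and let $0<\eta<1$. What is the largest level that, for every $t\in T$, is reached by the block means of $\ip{X,t}^2$ on all but $\eta n$ of the blocks?
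\end{Question}

We show that the answers are $\vartheta_N(T)$ and $\vartheta_{\eta N}(T)$, under two conditions on $X$ in which the dimension does not appear. We deduce that for iid entries, finite variance is enough for a lower bound with constant $1$, and that the exact range of this phenomenon is $\log d=o(N)$.

\vskip0.3cm
A word on notation. $|\cdot|$ is the Euclidean norm (or the cardinality of a set), $B_2^d$ is the Euclidean unit ball, and $\|y\|_{L_1}=N^{-1}\sum_i|y_i|$ for $y\in\R^N$. The matrix with rows $X_1,\dots,X_N$ is $\Gamma$, and $\G$ is an independent $N\times d$ standard gaussian matrix. We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$. Throughout, $K,L\geq1$ and $0<\eps,\eta<1$.

We use the majorizing measures theorem \cite{Tal21} in two forms. First, every finite $T\subset\R^d$ has partitions ${\cal A}_j$, $j\geq0$, with $|{\cal A}_j|\leq 2^{2^j}$ and
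\begin{equation}\label{eq:MM}
\max_{t\in T}\sum_{j\geq0}2^{j/2}\,{\rm diam}(A_j(t))\leq C_0w(T),
\end{equation}
where $A_j(t)$ is the member of ${\cal A}_j$ containing $t$. Second, if $Z$ is \emph{$\sigma$-subgaussian}, meaning that $\E e^{\ip{Z,y}}\leq e^{\sigma^2|y|^2/2}$ for all $y$, then $\E\sup_{t\in T}\ip{Z,t}\lesssim\sigma w(T)$ for every $T$.

\section{Beyond the proportional regime}
The first condition is the familiar exponential concentration.

\begin{Definition}
$X$ is \emph{$K$-concentrated} if for every $1$-Lipschitz $f:\R^d\to\R$ and every $|\lambda|\leq1/K$,
$$
\log\E\exp\bigl(\lambda(f(X)-\E f(X))\bigr)\leq K^2\lambda^2 .
$$
\end{Definition}

This follows from the Poincar\'e inequality ${\rm Var}f(X)\leq K^2\E|\nabla f(X)|^2$, see \cite{AS94}. It implies that $1$-Lipschitz functions have variance at most $2K^2$ and fourth central moment $\lesssim K^4$.

The second condition takes the place of any assumption on $d$.

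\begin{Definition}\label{def:delta}
Let $\delta_N(X)$ be the least $\delta$ with the following property. For every $a\in[-1,1]^N$, every seminorm $\|\cdot\|$ on $\R^d$ and every $\Phi$ with $|\Phi(x)-\Phi(y)|\leq\|x-y\|$,
$$
\Bigl|\E\Phi\Bigl(\sum_{i=1}^Na_iX_i\Bigr)-\E\Phi(|a|G)\Bigr|\leq\delta\sqrt N\,\E\|G\|.
$$
The pair $(X,N)$ is \emph{$(K,\delta)$-regular} if $X$ is centred, isotropic and $K$-concentrated, and $\max\{\delta_N(X),1/N\}\leq\delta$.
\end{Definition}

Note that $(G,N)$ is $(K,\delta)$-regular for $N\geq1/\delta$, and that $\sqrt M\delta_M(X)\leq\sqrt N\delta_N(X)$ for $M\leq N$.

\subsubsection*{Stability and flat sums}
The reason for considering bounded coefficients comes from \cite{Men21}. A lower bound on $|\Gamma t|$ is \emph{stable} if it survives the removal of a small proportion of the coordinates. It is observed there that $\Gamma t$ is then well spread, so that a Bernoulli sum with those coefficients behaves like a gaussian, up to constants. In dual terms, a stable bound is witnessed by $\ip{a,\Gamma t}=\ip{\sum_ia_iX_i,t}$ for a flat vector $a$. For such $a$ the central limit theorem holds with constant $1$, although $X$ itself may be far from gaussian.

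\subsection{Examples of regular vectors}
Our examples rest on the martingale coupling of Eldan, Mikulincer and Zhai \cite{EMZ20}, which we estimate in the operator norm.

\begin{Lemma}\label{lem:mart}
Let $X$ be isotropic and distributed as $\int_0^\infty A_s\,dW_s$, where $W$ is a standard Brownian motion and $A$ is an adapted matrix-valued process. Given a deterministic function $b\geq0$, set
$$
B^2=\int_0^\infty b^2(s)\,ds,\qquad r^2=\E\int_0^\infty\|A_s\|_{HS}^2\IND_{\{\|A_s\|_{op}>b(s)\}}\,ds .
$$
Then $\delta_N(X)\lesssim B\,(\log(2dN)/N)^{1/4}+r$.
\end{Lemma}

\proof
Fix $a$ and a seminorm. Considering a norming functional shows that $\|y\|\lesssim|y|\,\E\|G\|$ for all $y$.

Write $X=X'+X''$, by splitting the integral according to whether $\|A_s\|_{op}\leq b(s)$ or not, and let $A'_s$ be the integrand of $X'$. The covariances of $X'$ and $X''$ add up to the identity. Both $\sum a_iX_i''$ and the gaussian vector with the same covariance have expected Euclidean norm at most $r\sqrt N$, which accounts for the term $r$.

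Let $Q_s=\sum_ia_i^2A'_{i,s}(A'_{i,s})^\top$. On an enlarged space there is a Brownian motion $W'$ such that $\sum a_iX_i'=\int Q_s^{1/2}dW'_s$, and $\int(\E Q_s)^{1/2}dW'_s$ is gaussian with the same covariance. Their difference is $\int D_s\,dW'_s$, where
$$
\|D_s\|_{op}^2\leq\|Q_s-\E Q_s\|_{op}\leq Nb^2(s)
$$
by the operator monotonicity of the square root. Let $\tau^2=16\log(2dN)/N$. By the matrix Hoeffding inequality \cite{Tro12},
$$
Pr\bigl(\|Q_s-\E Q_s\|_{op}>\tau Nb^2(s)\bigr)\leq2d\,e^{-\tau^2N/8}\leq(dN^2)^{-1}.
$$
The integral over the times at which this event occurs has second moment at most $B^2/N$. The rest of the integral is $B\sqrt{\tau N}$-subgaussian, so its expected seminorm is $\lesssim B\sqrt{\tau N}\,\E\|G\|$.
\endproof

\subsubsection*{Lipschitz images of a gaussian vector}
Let $X=\varphi(W_1)$ be centred and isotropic, where $\varphi$ is a $K$-Lipschitz map from some Euclidean space to $\R^d$. This covers uniformly log-concave vectors \cite{Caf00} and the uniform measure on the cube. By gaussian concentration $X$ is $K$-concentrated. The Clark--Ocone formula gives $A_s=\E(D\varphi(W_1)\,|\,W_s)$ for $s\leq1$, and therefore
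\begin{equation}\label{eq:lip}
\delta_N(X)\lesssim K\Bigl(\frac{\log(2dN)}N\Bigr)^{1/4}.
\end{equation}

\subsubsection*{Log-concave vectors}
Let $X$ be centred, isotropic and log-concave, and let $A_s$ be the covariance process of its stochastic localization. The following facts can be found in \cite{KL25}: $X$ is distributed as $\int_0^\infty A_sdW_s$; $\|A_s\|_{op}\leq1/s$; and $Pr(\|A_s\|_{op}>2)\leq e^{-c/s}$ for $s\leq c/\log^2(2d)$.

Let $s_0=c'/\log^2(2dN)$, and take $b(s)=2$ for $s\leq s_0$ and $b(s)=1/s$ otherwise. If $c'$ is small then $r^2\leq d\int_0^{s_0}s^{-2}e^{-c/s}ds\leq1/N$. Hence
\begin{equation}\label{eq:lc}
\delta_N(X)\lesssim\Bigl(\frac{\log^5(2dN)}N\Bigr)^{1/4}.
\end{equation}
Whether $K$ may be taken to be absolute here is the Kannan--Lov\'asz--Simonovits problem. We keep $K$ as a parameter.

\section{The main results}

\begin{Theorem}\label{thm:main}
For every $\eps,K,L$ there is $\delta>0$ such that, if $(X,N)$ is $(K,\delta)$-regular and $T\subset B_2^d$ satisfies $w(T)\leq L\sqrt N$, then:
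\begin{description}
\item{$(1)$} $\E|\theta_N(X,T)-\vartheta_N(T)|\leq\eps$.
\item{$(2)$} With probability at least $1-\exp(-\delta N)$, for every $t\in T$ and every $J\subset\{1,\dots,N\}$ with $|J|\leq\delta N$,
$$
\frac1N\sum_{i\notin J}\ip{X_i,t}^2\geq\vartheta_N(T)-\eps .
$$
\end{description}
\end{Theorem}

By \eqref{eq:lip} and \eqref{eq:lc}, the theorem applies to the two examples once $N\geq C\log(2d)$ and $N\geq C\log^5(2d)$ respectively, where $C=C(\eps,K,L)$.

Iid entries need not be concentrated at all. For them, the appropriate parameter is
$$
\Rad_{N,\kappa}(T)=\sup\Bigl\{\E\sup_{t\in T}\frac1N\sum_{i=1}^Na_i\ip{X_i,t}\ :\ |a|^2\leq N,\ \max_i|a_i|\leq\kappa\Bigr\},
$$
where $\kappa\geq1$ and $a$ is deterministic. It equals $w(T)/\sqrt N$ when $X=G$. In general, by symmetrization and contraction, it lies between the usual Rademacher average and $2\kappa$ times that average.

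\begin{Theorem}\label{thm:iid}
Let the coordinates of $X$ be independent copies of a random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$.
\begin{description}
\item{$(a)$} For every $\eps$ there are $\kappa$ and $\delta>0$, depending only on $\eps$ and the law of $\xi$, with the following property. If $\log(2d)\leq\delta N$ and $T\subset S^{d-1}$, then with probability at least $1-\exp(-\delta N)$, for every $t\in T$ and $|J|\leq\delta N$,
$$
\Bigl(\frac1N\sum_{i\notin J}\ip{X_i,t}^2\Bigr)^{1/2}\geq1-\Rad_{N,\kappa}(T)-\eps .
$$
\item{$(b)$} Assume in addition that $\E e^{c|\xi|}<\infty$ for some $c>0$, or that $\E|\xi|^p<\infty$ and $d\leq LN^{p/2}$ for some $p>2$. There is $\delta>0$, depending only on $\eps,L,p$ and the law of $\xi$, such that if $\log(2d)\leq\delta N$, then both conclusions of Theorem \ref{thm:main} hold for every $T\subset B_2^d$ with $w(T)\leq L\sqrt N$.
\end{description}
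\end{Theorem}

In particular, in the setting of Theorem \ref{thm:main} or of $(b)$, the kernel of $\Gamma$ misses $T\subset S^{d-1}$ with high probability as soon as $N\geq(1+\eps)w^2(T)$. For example, by the width estimate in \cite{CRPW12}, basis pursuit recovers a given $s$-sparse vector from $(1+\eps)(2s\log(d/s)+5s/4)$ measurements with iid subexponential entries. This holds for every $d$, provided that $s\geq s_0(\eps,\xi)$.

\begin{Remark}
The constant $1$ in $(a)$ is optimal for every $\xi$. If $T=S^{d-1}$ and $d/N\to\alpha\in(0,1)$, then $\Rad_{N,\kappa}(T)\leq\sqrt{d/N}$, while $\theta_N^{1/2}\to1-\sqrt\alpha$ by \cite{Tik15}.

The range of $d$ is optimal too. Let $\xi$ be a random sign and let $I(\rho)=\rho^2/2+\rho^4/12+O(\rho^6)$ be its rate function. Fix a small $\rho>0$, let $d=\lceil e^{NI(\rho)}\rceil$, and set
$$
T=\bigl\{(1-\rho^2/4)^{1/2}e_1+(\rho/2)e_j:\ 2\leq j\leq d\bigr\}.
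$$
The empirical correlations between the first column of $\Gamma$ and the others are independent, and by Cram\'er's theorem their minimum tends to $-\rho$. Thus, in probability,
$$
\theta_N(X,T)\to1-\rho^2(1-\rho^2/4)^{1/2}=1-\rho^2+\rho^4/8+O(\rho^6).
$$
On the other hand, $\Rad_{N,\kappa}(T)$ and $w(T)/\sqrt N$ are at most $(\rho/2)\sqrt{2\log d/N}$, and
$$
\bigl(1-(\rho/2)\sqrt{2I(\rho)}\bigr)^2=1-\rho^2+\rho^4/6+O(\rho^6).
$$
So for every small $c>0$, Gordon's bound is false for sign matrices in dimension $e^{cN}$.
\end{Remark}

\begin{Remark}
The proofs give no useful dependence of $\delta$ on $\eps$. Also, outside the range of $(b)$ we obtain a lower bound on $\theta_N$, not its value.
\end{Remark}

\subsubsection*{The majority vote}
Let $N=mn$, split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_n$ of size $m$, and put $Q_j(t)=m^{-1}\sum_{i\in I_j}\ip{X_i,t}^2$. The next statement answers Question \ref{qu:blocks}.

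\begin{Corollary}\label{cor:blocks}
Consider the setting of Theorem \ref{thm:main} or of Theorem \ref{thm:iid}$(b)$, with $\delta$ depending also on $\eta$. Let $m\geq1/\delta$ and $\eta n\leq k\leq n$.
\begin{description}
\item{$(1)$} With probability at least $1-\exp(-\delta N)$, for every $t\in T$ there are fewer than $k$ blocks with $Q_j(t)<\vartheta_{km}(T)-\eps$.
\item{$(2)$} With probability at least $1-\eps$, for some $t\in T$ there are at least $(1-\eps)k$ blocks with $Q_j(t)\leq\vartheta_{km}(T)+\eps$.
\end{description}
\end{Corollary}

\section{Proof of Theorem \ref{thm:main}}
Each $t\in T$ is split into three parts, and each part behaves as in the gaussian case for a different reason.
\begin{description}
\item{$(1)$} The finest part ranges over a cell of very small diameter. The image of such a cell under $\Gamma$ is close in $L_1$ to a Euclidean ball, whose radius is the width of the cell.
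\item{$(2)$} The middle part takes $\exp(O(N))$ values, and its finite dimensional distributions are almost gaussian. For it, the rows can be exchanged one at a time.
\item{$(3)$} The remaining part $v$ need not have an almost gaussian marginal, but it takes only $\exp(o(N))$ values. By rotation invariance it matters only through $|\Gamma v|$.
\end{description}

The outcome of the first two steps is the following comparison. (Models that are gaussian conditionally on a small component appear in a different setting in \cite{WHLFM25}.) The shifts $s(t)$ are needed only in Section \ref{sec:iid}.

\begin{Theorem}\label{thm:compare}
Let $\psi$ be a Lipschitz function on $\R$ that equals a constant outside a bounded interval, and set $\Psi(y)=N^{-1}\sum_i\psi(y_i)$. There is $\delta=\delta(\eps,\eta,K,L,\psi)>0$ with the following property. Let $(X,N)$ be $(K,\delta)$-regular and let $T\subset B_2^d$ be finite, with $w(T)\leq L\sqrt N$. Then $T$ can be partitioned into at most $e^{\eta N}$ pieces, and each piece $T'$ has a centre $v\in2B_2^d$ such that
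\begin{equation}\label{eq:orth}
|\ip{t-v,v}|\leq\eps|v|\qquad\text{for all } t\in T',
\end{equation}
and, for every $s:T'\to\R^N$ with $\max_t\|s(t)\|_{L_1}\leq L$,
$$
\Bigl|\E\min_{t\in T'}\Psi\bigl(\Gamma t+s(t)\bigr)-\E\min_{t\in T'}\Psi\bigl(\Gamma v+\G(t-v)+s(t)\bigr)\Bigr|\leq\eps .
$$
\end{Theorem}

In the next three lemmas $(X,N)$ is $(K,\delta)$-regular. The first is a version of the Dvoretzky--Milman theorem in which no convex hull is taken. Let $d_H$ be the Hausdorff distance with respect to $\|\cdot\|_{L_1}$.

\begin{Lemma}\label{lem:fine}
Given $\eps,K,L$, the following holds for all sufficiently small $\gamma$ and $\delta$. Let $F_c\subset\rho_cB_2^d$ be finitely many nonempty finite sets, where
$$
0<\rho_c\leq\gamma,\qquad\sum_c\exp(-\gamma^2N/\rho_c^2)\leq1,\qquad\E\max_c\max_{f\in F_c}|\ip{G,f}|\leq L\sqrt N .
$$
Then $\E\max_cd_H\bigl(\Gamma F_c,\,w(F_c)B_2^N\bigr)\leq\eps$.
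\end{Lemma}

\proof
Add $N$ independent rows to $\Gamma$, and call the resulting matrix $\hat\Gamma$. Put $h_c(y)=\max_{f\in F_c}\ip{y,f}$ and $w_c=w(F_c)\leq L\sqrt N$. For $a\in[-1,1]^{2N}$ let
$$
\Phi_a(y)=\max_c\bigl|h_c(y)-w_c|a|\bigr|,\qquad{\rm and\ set}\qquad\Delta=\frac1N\sup_a\Phi_a(\hat\Gamma^\top a).
$$
We first show that $\E\Delta$ is small. By gaussian concentration, for $x\geq2$,
$$
Pr\bigl(\max_c|h_c(G)-w_c|>x\gamma\sqrt N\bigr)\leq2\sum_ce^{-x^2\gamma^2N/2\rho_c^2}\leq2e^{-x^2/4},
$$
so $\E\Phi_a(|a|G)\lesssim\gamma N$. The function $\Phi_a$ is $1$-Lipschitz for the seminorm $\|y\|=\max_c\max_{f\in F_c}|\ip{y,f}|$. Applying Definition \ref{def:delta} to each half of the rows gives
$$
\E\Phi_a(\hat\Gamma^\top a)\lesssim(\gamma+L\delta)N .
$$
Also, $\Phi_a(\hat\Gamma^\top a)$ is a $\gamma$-Lipschitz function of each row. Conditioning on the rows successively, the logarithm of its centred moment generating function at $1/(K\gamma)$ is at most $2N$.

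Let ${\cal G}$ be a grid that contains the vertices of $[-1,1]^{2N}$, is $\gamma$-dense in $\ell_\infty$, and has at most $(3/\gamma)^{2N}$ points. It follows that $\Delta'=N^{-1}\max_{a\in{\cal G}}\Phi_a(\hat\Gamma^\top a)$ satisfies
$$
\E\Delta'\lesssim K\gamma\log(3/\gamma)+L\delta .
$$
The supremum of $\|\hat\Gamma^\top a\|$ over the cube is attained at a vertex, so it is at most $(\Delta'+2L)N$. Hence $\Delta\leq\Delta'+\gamma(\Delta'+4L)$, and $\E\Delta$ is as small as we wish.

Now fix the sample and $c$. By duality, the $\ell_1$ distance from $x\in\hat\Gamma F_c$ to $w_cB_2^{2N}$ is
\begin{equation}\label{eq:dual}
\sup_{a\in[-1,1]^{2N}}\bigl(\ip{a,x}-w_c|a|\bigr)\leq\Delta N .
\end{equation}
Restricting to the first $N$ coordinates, every point of $\Gamma F_c$ is within $\Delta$ of $w_cB_2^N$ in $L_1$.

Conversely, let $y\in B_2^N$ and $\kappa\geq1$. Replace by $0$ the coordinates of $y$ that exceed $\kappa/\sqrt N$ in absolute value; this moves $w_cy$ by at most $L/\kappa$ in $L_1$. Extend the result to a unit vector $u\in\R^{2N}$ whose last $N$ coordinates are equal. Then $a=\sqrt Nu/\kappa$ belongs to the cube, so some $x\in\hat\Gamma F_c$ satisfies $\ip{a,x}\geq w_c|a|-\Delta N$. Let $x'\in w_cB_2^{2N}$ be the approximation of $x$ given by \eqref{eq:dual}. Then $\ip{u,x'}\geq w_c-2\kappa\Delta\sqrt N$, and
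$$
|x'-w_cu|^2\leq2w_c\bigl(w_c-\ip{u,x'}\bigr)\leq4\kappa L\Delta N .
$$
Thus $d_H(\Gamma F_c,w_cB_2^N)\leq\Delta+2\sqrt{\kappa L\Delta}+L/\kappa$ for every $c$. Take $\kappa=2L/\eps$.
\endproof

We turn to the second step, and show that there are few non-gaussian directions. Call a finitely supported probability measure $\pi$ on $B_2^d$ \emph{$(\alpha,\eta)$-diffuse} if
$$
\pi\{z:|\ip{z,u}|>\alpha\}\leq e^{-\eta N}\qquad\text{for every } u\in B_2^d .
$$
Set $\Lambda_\lambda(z)=\log\E e^{\lambda\ip{X,z}}-\lambda^2|z|^2/2$.

\begin{Lemma}\label{lem:diffuse}
Let $\alpha\leq\alpha_0(\eps,K)$ and $\delta\leq\delta_0(\eps,K,\alpha,\eta,L)$. If $\pi$ is $(\alpha,\eta)$-diffuse, its support $S$ has at most $e^{LN}$ points, and $|\lambda|\leq1/(2K)$, then
$$
\min_{z\in S}\Lambda_\lambda(z)\leq2\eps\qquad{\rm and}\qquad\max_{z\in S}\Lambda_\lambda(z)\geq-2\eps .
$$
\end{Lemma}

\proof
Denote the minimum and the maximum by $\Lambda_-$ and $\Lambda_+$; both lie in $[-1/8,1/4]$. Let $U_i(z)=\exp(\lambda\ip{X_i,z}-\lambda^2|z|^2/2)$ and note that $\E U_i^2(z)\leq e$. Set $M=\lfloor\alpha^2\eta N/3\rfloor$, which is at least $1$ when $\delta$ is small, and
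$$
Z_j=\int\prod_{i\leq j}U_i\,d\pi,\qquad d\pi_j=Z_j^{-1}\prod_{i\leq j}U_i\,d\pi .
$$
We claim that
\begin{equation}\label{eq:annealed}
M(\Lambda_--\eps)\leq\E\log Z_M\leq M\Lambda_+ .
\end{equation}
The upper bound is Jensen's inequality. For the lower bound, Jensen's inequality shows that $\E\log Z_j\geq-j/8$ and that the relative entropy satisfies
$$
\E H(\pi_j|\pi)\leq\E\log\int\prod_{i\leq j}U_i^2\,d\pi-2\E\log Z_j\leq2j .
$$
If $\pi(A)\leq e^{-\eta N}$ then $\pi_j(A)\leq(H(\pi_j|\pi)+1)/(\eta N)$. Therefore $\sigma_j^2=\sup_{|u|\leq1}\int\ip{z,u}^2d\pi_j$ satisfies $\E\sigma_j^2\leq2\alpha^2$ for $j\leq M$.

Fix $j<M$ and $b\geq1$, and observe that $Z_{j+1}/Z_j\geq V:=\int\min\{U_{j+1},b\}\,d\pi_j$. Given $\pi_j$, $V$ is a $b\sigma_j$-Lipschitz function of $X_{j+1}$, with mean at least $e^{\Lambda_-}-e/b$. By Chebyshev's inequality,
$$
Pr\bigl(V<e^{\Lambda_-}-4/b\bigr)\leq4K^2b^4\alpha^2 .
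$$
Moreover, $\log V\geq-1-\int|\ip{X_{j+1},z}|\,d\pi_j$, and the right-hand side has $L_2$ norm at most $2$. Choosing $b=b(\eps)$ large and then $\alpha_0$ small gives $\E\log V\geq\Lambda_--\eps$. Summing over $j$ proves \eqref{eq:annealed}.

Finally, $\log Z_M=\Phi(\sum_{i\leq M}X_i)$ for a function $\Phi$ that is $1$-Lipschitz for the seminorm $\|y\|=\max_{z\in S}|\ip{y,z}|$, and $\E\|G\|\leq2\sqrt{LN}$. Replacing $X$ by $G$ therefore changes $\E\log Z_M$ by at most $2\delta\sqrt LN$, which is at most $\eps M$ when $\delta$ is small. But \eqref{eq:annealed} applies to $G$ as well, with $\Lambda_\pm=0$. Hence $-2\eps M\leq\E\log Z_M\leq\eps M$, and the lemma follows from \eqref{eq:annealed}.
\endproof

For independent coordinates one separates the few large coordinates of $t$ from the others, as in \cite{OT18}. The next lemma is a substitute for that splitting. Its proof ends with an energy increment argument, in the spirit of \cite{FK99}.

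\begin{Lemma}\label{lem:structure}
Given $\eps,\eta,K,L$, $R\geq1$ and an integer $q$, the following holds if $\delta$ is small. Every $V\subset B_2^d$ with $|V|\leq e^{LN}$ can be partitioned into at most $e^{\eta N}$ pieces, each having a centre $v\in2B_2^d$ that satisfies \eqref{eq:orth}, so that for all $t_1,\dots,t_q$ in the piece and $a\in[-R,R]^q$,
\begin{equation}\label{eq:fourier}
\Bigl|\E e^{i\sum_la_l\ip{X,t_l}}-\E e^{i\sum_la_l(\ip{X,v}+\ip{G,t_l-v})}\Bigr|\leq\eps .
\end{equation}
\end{Lemma}

\proof
The left-hand side of \eqref{eq:fourier} is Lipschitz in each $a_l$ with an absolute constant. It is therefore enough to bound it by $\eps/2$ for $a$ in a finite grid that depends only on $\eps,q,R$.

Fix $v\in2B_2^d$, let $R'=qR$, and let $B(v)\subset B_2^d$ consist of the vectors
$$
z=\frac1{R'}\sum_{l=1}^qa_l(t_l-v),\qquad a\ \text{in the grid},\quad t_l\in V,\quad|t_l-v|\leq1 .
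$$
Then $|B(v)|\leq e^{L'N}$ for some $L'=L'(\eps,q,R,L)$. With $r=\sum_la_l$, the quantity to be bounded is
\begin{equation}\label{eq:fourier2}
\Bigl|\E\,e^{ir\ip{X,v}}\bigl(e^{iR'\ip{X,z}}-e^{-R'^2|z|^2/2}\bigr)\Bigr| .
\end{equation}

There are $\eps'>0$ and a finite set $E\subset[-1/(2K),1/(2K)]$, depending only on $\eps,R',K$, such that $\max_{\lambda\in E}|\Lambda_\lambda(z)|\leq2\eps'$ implies
$$
|\E e^{iR'\ip{X,z}}-e^{-R'^2|z|^2/2}|\leq\eps/10 .
$$
Otherwise there would be a sequence of counterexamples along which $|z|$ converges and the moment generating functions converge to the corresponding gaussian one on a dense subset of the interval. By convexity they would converge near $0$, and the laws would converge weakly, a contradiction.

Hence \eqref{eq:fourier2} is at most $\eps/2$, unless $z$ belongs to one of boundedly many \emph{bad} subsets of $B(v)$:
$$
\{z:\pm\Lambda_\lambda(z)>2\eps'\},\qquad\bigl\{z:\pm{\rm Cov}\bigl(f_1(r\ip{X,v}),f_2(R'\ip{X,z})\bigr)>\eps/10\bigr\}.
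$$
Here $\lambda\in E$, $f_1,f_2\in\{\cos,\sin\}$, and $r$ takes boundedly many values.

Choose $\alpha\leq\min\{\alpha_0(\eps',K),\eps/(20KR')\}$ and set $\eta'=\alpha^2\eta/3$. No bad set supports an $(\alpha,\eta')$-diffuse measure $\pi$. For sets of the first kind this is Lemma \ref{lem:diffuse}. For the second kind, $\int\ip{z,u}^2d\pi\leq2\alpha^2$ for $|u|\leq1$ and large $N$. So $x\mapsto\int f_2(R'\ip{x,z})\,d\pi$ is $\sqrt2R'\alpha$-Lipschitz, and the $\pi$-average of the covariance is at most $2KR'\alpha\leq\eps/10$ in absolute value.

Applying this to uniform measures, every nonempty subset of a bad set has a proportion larger than $e^{-\eta'N}$ of its points in one set of the form $\{z:|\ip{z,u}|>\alpha\}$. Thus each bad set is covered by $1+L'Ne^{\eta'N}$ such sets. For large $N$ we obtain a symmetric set ${\cal U}(v)\subset B_2^d$ of cardinality at most $e^{2\eta'N}$, such that no $z\in B(v)$ with $\max_{u\in{\cal U}(v)}\ip{z,u}\leq\alpha$ is bad. We may assume that $v/|v|\in{\cal U}(v)$ if $v\neq0$.

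Given $t\in V$, start from $v=0$. As long as there is $u\in{\cal U}(v)$ with $\ip{t-v,u}>\alpha$, replace $v$ by $v+\alpha u$. Each step decreases $|t-v|^2$ by at least $\alpha^2$. So there are at most $\alpha^{-2}$ steps, and throughout, $|t-v|\leq1$ and $|v|\leq2$. Partition $V$ according to the final value of $v$; there are at most $(1+e^{2\eta'N})^{1/\alpha^2}\leq e^{\eta N}$ pieces.

On a piece, $|\ip{t-v,u}|\leq\alpha$ for all $u\in{\cal U}(v)$. This gives \eqref{eq:orth}. The same inequalities hold for every $z$ formed from points of the piece, because $\sum_l|a_l|\leq R'$. Such a $z$ is not bad, which gives \eqref{eq:fourier}.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:compare}.}
We may assume that $\psi$ is $1$-Lipschitz, and it suffices to obtain errors of order $\eps$. Let $D=\log(1+2L/\eps)\geq1$. By a volumetric estimate, every subset of the $L_1$ ball of radius $L$ contains an $\eps$-net of at most $e^{DN}$ points. Let $\gamma\leq\eps$ be as in Lemma \ref{lem:fine}, with $2L$ in place of $L$.

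\emph{Cells.} Let $j_0$ be the least integer with $2^{j_0}\geq DN$ and let $\ell=\lceil2C_0L/\gamma\rceil$. By \eqref{eq:MM}, every $t\in T$ has a level $j=j(t)\in[j_0,j_0+\ell)$ at which
$$
{\rm diam}(A_j(t))\leq\rho_j:=\tfrac12\gamma\,2^{-j/2}\sqrt N\leq\gamma .
$$
Partition $T$ into \emph{cells} according to the pair $(j(t),A_{j(t)}(t))$, and choose a representative in each cell. The set $V$ of representatives has at most $e^{L'N}$ points, where $L'=2^{\ell+1}D$.

\emph{Pieces.} Let $\beta=(L'+2D)/\eps$ and $f=e^{-\beta\psi}$. Choose a polynomial $P$, of degree $q$ say, with $|P-\log|\leq\eps$ on the range of $f$. Up to an additive constant, $f$ is Lipschitz and compactly supported, so $f(y)=\int e^{iay}d\nu(a)$ for a finite complex measure $\nu$. Apply Lemma \ref{lem:structure} to $V$, with this $q$, a large $R$ and an accuracy $\eps'\leq\eps$. Put each cell in the piece of its representative; then \eqref{eq:orth} holds with $2\eps$.

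Write $y(t)=\ip{X,t}$ and $\tilde y(t)=\ip{X,v}+\ip{G,t-v}$. For representatives $t_1,\dots,t_k$ in one piece, $k\leq q$, and any real numbers $s_l$, \eqref{eq:fourier} gives
$$
\Bigl|\E\prod_{l\leq k}f(y(t_l)+s_l)-\E\prod_{l\leq k}f(\tilde y(t_l)+s_l)\Bigr|\leq\eps'\|\nu\|^k+2k\|\nu\|^{k-1}|\nu|([-R,R]^c).
$$
Hence $R$ and $\eps'$ can be chosen, in terms of $P,\nu,\eps$ only, so that
\begin{equation}\label{eq:onerow}
\Bigl|\E\log\int f(y(t)+s)\,d\mu(t,s)-\E\log\int f(\tilde y(t)+s)\,d\mu(t,s)\Bigr|\leq3\eps
\end{equation}
for every probability measure $\mu$ on $(V\cap T')\times\R$ and every piece $T'$. This use of a polynomial is borrowed from \cite{MS22}.

\emph{Replacing cells by balls.} Fix a piece $T'$ and a map $s$. At a cost of $\eps$ in each minimum, assume that $s$ takes at most $e^{DN}$ values, and split each cell according to the value of $s$. For a resulting set $c$, let $s_c$ be that value, let $t_c$ be the representative of the cell, and put $F_c=c-t_c\subset T-T$.

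At level $j$ there are at most $\exp(2\cdot2^j)$ such sets, and $\gamma^2N/\rho_j^2=4\cdot2^j$. So Lemma \ref{lem:fine} applies, both to $\Gamma$ and to $\G$. Up to errors of order $\eps$ we may therefore replace $\Gamma F_c$ and $\G F_c$ by the same ball $w(F_c)B_2^N$. That ball lies in the $L_1$ ball of radius $L$, and we replace it in turn by an $\eps$-net ${\cal N}_c$. It remains to compare
$$
\E\min_{(t,s)\in{\cal I}}\Psi(\Gamma t+s)\qquad{\rm and}\qquad\E\min_{(t,s)\in{\cal I}}\Psi(\Gamma v+\G(t-v)+s),
$$
where ${\cal I}=\{(t_c,s_c+b):b\in{\cal N}_c\}$ is deterministic and $\log|{\cal I}|\leq\eps\beta N$.

\emph{Exchanging the rows.} Let $y_i(t)$ be the $i$-th coordinate in either model. The minimum is within $\eps$ of
$$
-\frac1{\beta N}\log\sum_{(t,s)\in{\cal I}}\ \prod_{i=1}^Nf(y_i(t)+s_i).
$$
Pass from one model to the other one row at a time. Conditionally on the other rows, \eqref{eq:onerow} shows that each exchange changes the expectation by at most $3\eps/(\beta N)$. Since $\beta\geq1$, the total change is at most $3\eps$.
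\endproof

To return to the square, let $\psi_\kappa(y)=\min\{y^2,\kappa^2\}$, and let $\theta^\kappa_N$ be defined as in \eqref{eq:theta} with $\psi_\kappa$ in place of the square. The cost of this truncation does not depend on the size of the class.

\begin{Lemma}\label{lem:trunc}
Let $F$ be a finite ordered class of functions on a probability space, and let $X_1,\dots,X_N$ be an iid sample. If $\hat f$ is the first minimizer in $F$ of $\sum_i\psi_\kappa(f(X_i))$, then for each $i$,
$$
\E\hat f^2(X_i)\IND_{\{|\hat f(X_i)|>\kappa\}}\leq\tau:=\max_{f\in F}\E f^2\IND_{\{|f|>\kappa\}} .
$$
In particular, $\E\min_F\frac1N\sum_if^2(X_i)\leq\E\min_F\frac1N\sum_i\psi_\kappa(f(X_i))+\tau$.
\end{Lemma}

\proof
If $|\hat f(X_i)|>\kappa$, the $i$-th term is at least as large for $\hat f$ as for any other function. Hence $\hat f$ is also the first minimizer of the sum without that term, and the latter minimizer is independent of $X_i$.
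\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}.}
For $|t|\leq1$ and $|v|\leq2$, the variables $y=\ip{X,t}$, $\ip{G,t}$ and $\ip{X,v}+\ip{G,t-v}$ have fourth moments $\lesssim K^4$. Choose $\kappa$ so that all of them satisfy $\E y^2\IND_{\{|y|>\kappa\}}\leq\eps$. We show that
\begin{equation}\label{eq:key}
|\E\theta_N^\kappa(X,T)-\vartheta_N(T)|\lesssim\eps .
\end{equation}
By monotone approximation we may assume that $T$ is finite. Apply Theorem \ref{thm:compare} with $\psi=\psi_\kappa$, $s=0$ and $\eta=\eps^2/\kappa^4$. For a piece $T'$ with centre $v$, that theorem and Lemma \ref{lem:trunc} give
$$
\Bigl|\E\theta_N^\kappa(X,T')-\frac1N\E\min_{t\in T'}|\Gamma v+\G(t-v)|^2\Bigr|\lesssim\eps .
$$
Let $\Pi$ be the projection onto $v^\perp$ and put $Y(x)=N^{-1/2}\min_{t\in T'}|x+\G\Pi t|$. Let $x$ be either $\Gamma v$ or $\G v$. By \eqref{eq:orth}, $N^{-1/2}\min_{t\in T'}|x+\G(t-v)|$ is within $\eps$ of $Y(x)$ in $L_2$. Since $x$ is independent of $\G\Pi$, rotation invariance shows that $Y(x)$ has the law of $Y(|x|e_1)$. Finally,
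$$
\bigl\|Y(|x|e_1)-Y(\sqrt N|v|e_1)\bigr\|_{L_2}\leq\bigl\|N^{-1/2}|x|-|v|\bigr\|_{L_2}\lesssim K^2/\sqrt N .
$$
So the two choices of $x$ lead to $L_2$ norms that differ by $O(\eps)$. For $x=\G v$ the norm is $\vartheta_N(T')^{1/2}\leq1$. Using Lemma \ref{lem:trunc} once more,
$$
|\E\theta^\kappa_N(X,T')-\E\theta^\kappa_N(G,T')|\lesssim\eps .
$$

Changing one row changes $\theta_N^\kappa$ by at most $\kappa^2/N$. By the bounded differences inequality and the bound on the number of pieces,
\begin{equation}\label{eq:pieces}
0\leq\min_{T'}\E\theta^\kappa_N(X,T')-\E\theta^\kappa_N(X,T)\leq\kappa^2\sqrt\eta=\eps .
\end{equation}
The same holds for $G$, and \eqref{eq:key} follows from Lemma \ref{lem:trunc}.

Now $\E|\theta_N-\theta_N^\kappa|\leq\eps$ by Lemma \ref{lem:trunc}, and ${\rm Var}(\theta_N^\kappa)\leq\kappa^4/N$. This proves $(1)$, after rescaling $\eps$. Next, $\theta_N^\kappa\geq\E\theta^\kappa_N-\eps$ with probability at least $1-\exp(-2\eps^2N/\kappa^4)$, and deleting $\eps N/\kappa^2$ terms lowers a truncated mean by at most $\eps$. This proves $(2)$.
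\endproof

\noindent{\bf Proof of Corollary \ref{cor:blocks}.}
The assumptions pass to the sample size $km\geq\eta N$, with constants that depend on $\eta$. So, for any $k$ given blocks, the mean over their union is at least $\vartheta_{km}(T)-\eps$ for all $t\in T$, except with probability $\exp(-\delta'\eta N)$. There are at most $2^{N/m}$ choices of blocks, and $(1)$ follows when $m\geq2/(\delta'\eta)$.

For $(2)$ we may assume that $T$ is finite. We use \eqref{eq:key}, which is established for iid coordinates in the next section, with sample size $km$ and accuracy $\eps'$. Let $\hat t$ be the first minimizer of the truncated sum over the first $k$ blocks. The variables $\psi_\kappa(\ip{X_i,\hat t})$, $i\leq km$, are exchangeable, so their mean over one block is within $\kappa^2/\sqrt m$ of $\theta^\kappa_{km}$ in $L_2$. Together with Lemma \ref{lem:trunc}, this gives
$$
\E|Q_j(\hat t)-\vartheta_{km}(T)|\lesssim\eps'+\kappa^2/\sqrt m,\qquad j\leq k .
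$$
Make the left-hand side smaller than $\eps^3$ and apply Markov's inequality twice.
\endproof

\section{Proof of Theorem \ref{thm:iid}}\label{sec:iid}
The idea is to apply Theorem \ref{thm:compare} to the bulk of the matrix, and to treat the large entries as a shift. For every $\sigma>0$ one may realize
\begin{equation}\label{eq:split}
\xi=\xi_1+\xi_2+\xi_3,
\end{equation}
where the three terms are centred; $\xi_1$ has variance $1$ and is a bounded Lipschitz function of a standard gaussian variable; $\xi_2$ is independent of $\xi_1$; $\xi_3$ is bounded; and $\|\xi_2\|_{L_2},\|\xi_3\|_{L_2}\leq\sigma$.

Indeed, for a large $b$, write $\xi=(1-\chi)\xi'+\chi\xi''$. Here $\chi,\xi',\xi''$ are independent, $\chi$ is distributed as $\IND_{\{|\xi|>b\}}$, and $\xi',\xi''$ are distributed as $\xi$ conditioned on $|\xi|\leq b$ and on $|\xi|>b$. Represent $\xi'$ as a function of a gaussian variable, approximate that function in $L_2$ by a bounded Lipschitz one, and standardize the result to obtain $\xi_1$. Then take $\xi_2=\chi\xi''-\E\chi\xi''$ (or $\xi_2=0$ if $\chi=0$).

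Accordingly, $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$. By \eqref{eq:lip}, if $\log(2d)\leq\delta N$ then the rows of $\Gamma_1$ are $(K,\delta')$-regular. Here $K$ depends only on $\xi$ and $\sigma$, and $\delta'\to0$ as $\delta\to0$.

\begin{Lemma}\label{lem:small}
Let $Z$ be an $N\times d$ matrix with iid centred entries of variance at most $\sigma^2$, whose law satisfies one of the two conditions in Theorem \ref{thm:iid}$(b)$. Let $\log(2d)\leq\delta N$, where $\delta$ depends on that law, $\sigma$, $p$ and $L$. Then for every $T\subset B_2^d$,
$$
\E\sup_{t\in T}\|Zt\|_{L_1}\leq C\sigma\bigl(1+w(T)/\sqrt N\bigr).
$$
The constant $C$ is absolute in the first case and depends only on $p$ in the second.
\end{Lemma}

\proof
Let $Z_i$ be the rows and let $\epsilon_i$ be independent random signs. By symmetrization and contraction,
\begin{equation}\label{eq:sym}
\E\sup_{t\in T}\|Zt\|_{L_1}\leq\sigma+\frac2N\E\sup_{t\in T}\sum_{i=1}^N\epsilon_i\ip{Z_i,t}.
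\end{equation}
Subtracting an independent copy and doubling $\sigma$, we may assume that the entries are symmetric. We then have to estimate $\E\sup_t\ip{Y,t}$, where $Y=N^{-1/2}\sum_iZ_i$ has iid symmetric coordinates. It suffices to find $x_0$ such that $Y_1\IND_{\{|Y_1|\leq x_0\}}$ is $C\sigma$-subgaussian and
$$
d\,\E Y_1^2\IND_{\{|Y_1|>x_0\}}\leq\sigma^2N .
$$
For then $Y$ is the sum of a $C\sigma$-subgaussian vector and a vector of expected length at most $\sigma\sqrt N$.

In the first case, the moment generating function of an entry is at most $e^{\sigma^2\lambda^2}$ on some interval $|\lambda|\leq\lambda_0$. So $Pr(|Y_1|>x)\leq2e^{-x^2/4\sigma^2}$ for $x\leq x_0=2\sigma^2\lambda_0\sqrt N$. As $\E Y_1^4$ is bounded in $N$, the Cauchy--Schwarz inequality shows that $\E Y_1^2\IND_{\{|Y_1|>x_0\}}$ is exponentially small in $N$.

In the second case, the Fuk--Nagaev inequality \cite{Nag79} states that
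$$
Pr(|Y_1|>x)\leq2e^{-c_px^2/\sigma^2}+C_p\E|Z_{11}|^p\,N^{1-p/2}x^{-p}.
$$
Define $x_0$ by $\exp(-c_px_0^2/\sigma^2)=N^{-p}$. For large $N$ and $\sigma\leq x\leq x_0$, the last term is at most $N^{-(p-2)/4}\leq\exp(-c_p'x^2/\sigma^2)$. Integrating the tail gives $\E Y_1^2\IND_{\{|Y_1|>x_0\}}=o(N^{1-p/2})$, as required.
\endproof

The squares of the marginals of $X$ are uniformly integrable, uniformly in $d$ \cite[Proposition 1.4]{CT18}. Thus there is $\kappa=\kappa(\eps,\xi)\geq1$ such that $y=\ip{X,v}+\ip{G,z}$ satisfies $\E y^2\IND_{\{|y|>\kappa/2\}}\leq\eps$ whenever $|v|,|z|\leq3$. For such a $y$ and any $y'$,
\begin{equation}\label{eq:ui}
\E y'^2\IND_{\{|y'|>\kappa\}}\leq4\eps+4\E(y-y')^2 .
\end{equation}
We assume that $\eps$ is small, fix this $\kappa$, use \eqref{eq:split} with $\sigma\leq\eps/\kappa$, and choose $\delta$ last. By \eqref{eq:ui}, each truncation at level $\kappa$ below costs $O(\eps)$. As before, $T$ may be assumed to be finite.

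\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:iid}, part $(b)$.}
Theorem \ref{thm:main} and Lemma \ref{lem:trunc} give \eqref{eq:key} for the rows of $\Gamma_1$. Since $\psi_\kappa$ is $2\kappa$-Lipschitz, Lemma \ref{lem:small} for $\Gamma_2+\Gamma_3$ shows that passing from $\Gamma_1$ to $\Gamma$ changes $\E\theta_N^\kappa$ by at most $C\kappa\sigma(1+L)$. This is at most $\eps$ if $\sigma$ is small enough. Hence \eqref{eq:key} holds for $X$, and both conclusions follow from it as before.
\endproof

\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:iid}, part $(a)$.}
Put $\Rad=\Rad_{N,\kappa}(T)$ and $\omega=w(T)/\sqrt N$. We may assume that $\Rad\leq1$. Let $|a|^2\leq N$ and $\max_i|a_i|\leq\kappa$. Apply Lemma \ref{lem:small} to $\Gamma_3$, and Definition \ref{def:delta} to $\Gamma_1$ conditionally on $\Gamma_2$. This gives
\begin{equation}\label{eq:mixed}
\frac1N\E\max_{t\in T}\bigl(|a|\ip{G,t}+\ip{a,\Gamma_2t}\bigr)\leq\Rad+C\eps(1+\omega).
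\end{equation}
Taking for $a$ a vector of signs and using Jensen's inequality, we find that $\omega\leq2$ and $N^{-1}\E\max_t\ip{a,\Gamma_2t}\leq2$. By \eqref{eq:sym}, $\E\max_t\|\Gamma_2t\|_{L_1}\leq5$. Hence $\max_t\|\Gamma_2t\|_{L_1}\leq L:=5\kappa^2/\eps$, except with probability $\eps/\kappa^2$.

Apply Theorem \ref{thm:compare} to $\Gamma_1$, with this $L$, $\psi=\psi_\kappa$ and $\eta=\eps^2/\kappa^4$. The partition does not depend on the shift, so we may condition on $\Gamma_2$ and take $s(t)=\Gamma_2t$. Fix a piece $T'$ with centre $v$. Discarding $\Gamma_3$ by Lemma \ref{lem:small}, and then using Theorem \ref{thm:compare} and Lemma \ref{lem:trunc},
\begin{equation}\label{eq:hybrid}
\E\theta_N^\kappa(X,T')\geq\E Y^2-C\eps,\qquad Y=\frac1{\sqrt N}\min_{t\in T'}|\Gamma_1v+\G(t-v)+\Gamma_2t| .
\end{equation}

Let $g\in\R^N$ and $g_0\in\R$ be independent standard gaussians. Gordon's min-max theorem \cite{Gor85} compares the processes $\ip{u,\G z}+g_0|z|$ and $|z|\ip{g,u}+\ip{G,z}$, $u\in S^{N-1}$, with arbitrary deterministic shifts. It implies that for any finite family $(z_t,y_t)$,
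$$
\E\min_t|\G z_t+y_t|\geq\E\min_t\Bigl(\bigl||z_t|g+y_t\bigr|+\ip{G,z_t}\Bigr)-\max_t|z_t| .
$$
We use this conditionally, with $z_t=t-v$ and $y_t=\Gamma_1v+\Gamma_2t$. Since $|t|=1$, \eqref{eq:orth} gives $\bigl||t-v|^2+|v|^2-1\bigr|\leq4\eps$ on $T'$. Fix $t_0\in T'$ and set $x=\Gamma_1v+|t_0-v|g$. Then
$$
\E Y\geq\frac1{\sqrt N}\E\min_{t\in T'}\bigl(|x+\Gamma_2t|+\ip{G,t}\bigr)-C\sqrt\eps .
$$

It remains to test $x+\Gamma_2t$ against a flat vector. The coordinates of $x$ are iid, and $|\E x_i^2-1|\leq4\eps$. Let $\bar x_i=x_i\IND_{\{|x_i|\leq\kappa\}}$ and $\rho=|\bar x|/\sqrt N$. By \eqref{eq:ui}, $\E|\rho^2-1|\lesssim\eps$ for large $N$. The vector $a=\bar x/\max\{1,\rho\}$ satisfies $|a|^2\leq N$ and $\max_i|a_i|\leq\kappa$, and both $\ip{a,x}/N$ and $|a|/\sqrt N$ are at least $1-|\rho^2-1|$. It is also independent of $(\Gamma_2,G)$. Since $\omega\leq2$,
$$
\E Y\geq1-\frac1N\E\max_{t\in T}\bigl(|a|\ip{-G,t}+\ip{-a,\Gamma_2t}\bigr)-C\sqrt\eps\geq1-\Rad-C'\sqrt\eps,
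$$
where the last step is \eqref{eq:mixed}, applied conditionally on $a$.

By \eqref{eq:hybrid} and \eqref{eq:pieces}, $\E\theta_N^\kappa(X,T)\geq(1-\Rad-C'\sqrt\eps)_+^2-C\eps$. The probability estimate and the stability under deletion follow as in the proof of Theorem \ref{thm:main}$(2)$. Rescaling $\eps$ completes the proof.
\endproof

\end{document}
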